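\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{mathtools,bm}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DCal}{\mathcal{D}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\LCal}{\mathcal{L}}
\newcommand{\RCal}{\mathcal{R}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\Mmf}{\mathfrak{M}}
\newcommand{\Reg}{\mathrm{Regret}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Regret Bound for Distributionally Time-Varying Online Stochastic Optimization under Polyak-\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pun, Farokhi and Shames bounded the dynamic regret of online stochastic gradient descent under the Polyak-\L{}ojasiewicz condition by the Wasserstein drift of the data and the variance of the gradients. We prove their theorem by summing one descent inequality along the path of distributions, after closing that path into a loop. The proof never compares the optimal values or the minimizers of two different problems, and it uses no contraction. It also removes the gradient-shift term from the bound and covers every step size below $2/\beta$, where $\beta$ is the smoothness constant. For regularized problems, the same device corrects a factor of two in their second theorem. Together with a Moreau envelope, it yields a noise term that vanishes with the step size, which they had left open.
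\end{abstract}

\section{Introduction}
When data arrive from a drifting distribution, a learner faces a different expected loss in every round. The simplest response is to take one stochastic gradient step per round. Its cost is measured by the \emph{dynamic regret}, the sum of the optimality gaps of the successive decisions.

Pun, Farokhi and Shames~\cite{PFS23} analyzed this method for $\beta$-smooth expected losses $\FCal_t$ that obey the Polyak-\L{}ojasiewicz (PL) inequality with constant $\mu$. Their main result~\cite[Theorem 1]{PFS23} states that, for a step size $0<\gamma<\min(1/\beta,1/(2\mu))$ and $\zeta=\gamma-\gamma^2\beta/2$,
\begin{equation}\label{eq:PFS}
\Reg(T)\le\frac{\FCal_1(\bm{x}_1)-\FCal_1^*}{2\mu\zeta}+\frac{K}{\mu\zeta}\sum_{t=1}^{T-1}\eta_t+\frac{1}{4\mu^2\zeta}\sum_{t=1}^{T-1}J(\eta_t)^2+\frac{\gamma\beta}{2\mu}\sum_{t=1}^{T-1}\sigma_t^2 .
\end{equation}
Here $\eta_t$ bounds the Wasserstein drift, $K$ is the Lipschitz constant of the loss in the data, $\sigma_t^2$ bounds the gradient variance, and $J(\eta_t)$ bounds $\|\nabla\FCal_{t+1}-\nabla\FCal_t\|$ uniformly.

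Their proof, like the related PL analyses in~\cite{KMD22,IKIT24}, sets up a recursion for the gap $\FCal_t(\bm{x}_t)-\FCal_t^*$. Such a proof has four parts: (i) a descent inequality; (ii) a bound on $\FCal_{t+1}-\FCal_t$; (iii) control of the motion of the optimal value $\FCal_t^*$; and (iv) a check that the recursion contracts, followed by its solution. Part (iii) is the source of the function $J$ in~\eqref{eq:PFS}.

We show that parts (i) and (ii) suffice. We follow the loss instead of the gap, and append one fictitious, noiseless step after which the distribution returns to its initial value. The resulting sum telescopes to the difference of two values of the \emph{same} function $\FCal_1$, and this difference is at most the initial gap. Section~\ref{sec:PL} gives the complete proof of a sharper form of~\eqref{eq:PFS}. Section~\ref{sec:prox}, on which that proof does not depend, treats regularized problems.

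\subsection{Related Works}
Summing the descent inequality is the classical way to bound the gradients along a stochastic gradient trajectory for a fixed objective; see Ghadimi and Lan~\cite{GL13}. The use of the PL inequality goes back to Polyak~\cite{Polyak63}, and its proximal form is due to Karimi, Nutini and Schmidt~\cite{KNS16}. For drifting convex problems, Besbes, Gur and Zeevi~\cite{BGZ15} measure the drift by the uniform variation of the losses, and Shames and Farokhi~\cite{SF20} measure it by the Wasserstein distance.

Two works are closest to ours. Kim, Madden and Dall'Anese~\cite[Theorem 3.1]{KMD22} solve the gap recursion for noisy gradients and step size $1/\beta$, keeping the motion of the optimal value as a term of the bound. Iwakiri, Kamijima, Ito and Takeda~\cite{IKIT24} treat exact gradients with step size $1/\beta$. Their Lemma~3.1 shows that the optimal value moves no more than the function does, and their Theorem~3.3 feeds this into the gap recursion. Substituting that lemma into the proof in~\cite{PFS23} would already remove $J$, although all four parts above would remain.

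Telescoping a drifting loss is also known as a way of bounding stationarity measures; see~\cite[Theorem 3.1]{IKIT24}, which again concludes with the lemma on optimal values, and~\cite{SSHW26} for Adam. Thus neither our one-step inequality nor its summation is new. What we add is the closing step. It dispenses with parts (iii) and (iv), and it replaces twice the length of the path of distributions by the length of the loop, which is never larger.

In Section~\ref{sec:prox} we borrow the Moreau envelope potential of Davis and Drusvyatskiy~\cite{DD19}. For a fixed objective, such potentials have been used under proximal PL conditions by Fatkhullin and He~\cite{FH24}, and for last-iterate bounds by Condat and Richt\'arik~\cite{CR26}.

\subsection{Notations}
Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\partial$ is the convex subdifferential. We write $\E_t$ for the conditional expectation given the iterate $\bm{x}_t$.

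\section{Online Stochastic Optimization under PL Condition}\label{sec:PL}
\subsection{Problem Formulation}
Let $\PP_1,\ldots,\PP_T$ be distributions on $\R^{n_w}$ with finite first moments, and let $\LCal\colon\R^{n_x}\times\R^{n_w}\to\R$ be a loss. Put
\[
\FCal_t(\bm{x})\coloneqq\E_{\bm{w}\sim\PP_t}\LCal(\bm{x},\bm{w}),\qquad \FCal_t^*\coloneqq\inf_{\bm{x}}\FCal_t(\bm{x}),
\]
and suppose that each $\FCal_t^*$ is finite. From a fixed point $\bm{x}_1$, online stochastic gradient descent generates
\begin{equation}\label{eq:sgd}
\bm{x}_{t+1}=\bm{x}_t-\gamma\bm{g}_t
\end{equation}
for $t=1,\ldots,T-1$, where $\bm{g}_t$ is a gradient estimate computed from fresh samples of $\PP_t$. Its regret is
\[
\Reg(T)\coloneqq\sum_{t=1}^T\E[\FCal_t(\bm{x}_t)-\FCal_t^*].
\]

\begin{definition}[Wasserstein Distance]
The distance $\Mmf(\PP,\PP')$ is the infimum of $\E\|\bm{w}-\bm{w}'\|$ over all random pairs $(\bm{w},\bm{w}')$ with $\bm{w}\sim\PP$ and $\bm{w}'\sim\PP'$.
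\end{definition}

\begin{assumption}[Gradient Moments]\label{as:mom}
For $t<T$, we have $\E_t[\bm{g}_t]=\nabla\FCal_t(\bm{x}_t)$ and $\E_t\|\bm{g}_t-\nabla\FCal_t(\bm{x}_t)\|^2\le\sigma_t^2$.
\end{assumption}

\begin{assumption}[Distribution Drift]\label{as:drift}
For $t<T$, we have $\Mmf(\PP_t,\PP_{t+1})\le\eta_t$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\FCal_t$ is differentiable with a $\beta$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Lipschitzness in the Data]\label{as:lip}
For every $\bm{x}$, the function $\LCal(\bm{x},\cdot)$ is $K$-Lipschitz.
\end{assumption}

\begin{assumption}[PL Condition]\label{as:PL}
There are $\mu>0$ and a set $\XCal$, almost surely containing $\bm{x}_1,\ldots,\bm{x}_T$, such that $\|\nabla\FCal_t(\bm{x})\|^2\ge2\mu(\FCal_t(\bm{x})-\FCal_t^*)$ for all $\bm{x}\in\XCal$ and $t\le T$.
\end{assumption}

These are Assumptions 3, 4, 5, 7 and 6 of~\cite{PFS23}, in that order. The requirement that $\XCal$ contain the iterates is implicit there, since the PL inequality is applied at each of them. It cannot be omitted: a noiseless run on a fixed loss, started at a non-optimal stationary point, has linear regret. We use neither bounded supports nor a bound on the gradient shift (Assumptions 2 and 8 of~\cite{PFS23}).

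\subsection{Performance Analysis}
We need two textbook inequalities.

\begin{lemma}[Change of Point and Change of Distribution]\label{lem:basic}
Under Assumptions~\ref{as:smooth} and~\ref{as:lip}, for all $\bm{x},\bm{y}$ and all $s,t$,
\begin{align}
|\FCal_t(\bm{y})-\FCal_t(\bm{x})-\langle\nabla\FCal_t(\bm{x}),\bm{y}-\bm{x}\rangle|&\le\frac{\beta}{2}\|\bm{y}-\bm{x}\|^2,\label{eq:descent}\\
\FCal_s(\bm{x})-\FCal_t(\bm{x})&\le K\,\Mmf(\PP_s,\PP_t).\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
The expression inside the absolute value is $\int_0^1\langle\nabla\FCal_t(\bm{x}+u(\bm{y}-\bm{x}))-\nabla\FCal_t(\bm{x}),\bm{y}-\bm{x}\rangle\,du$, and the integrand has modulus at most $\beta u\|\bm{y}-\bm{x}\|^2$. For any pair with $\bm{w}\sim\PP_s$ and $\bm{w}'\sim\PP_t$, the left side of~\eqref{eq:drift} equals $\E[\LCal(\bm{x},\bm{w})-\LCal(\bm{x},\bm{w}')]\le K\,\E\|\bm{w}-\bm{w}'\|$.
\end{proof}

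The drift will enter through the following bound on the length of the loop $\PP_1\to\cdots\to\PP_T\to\PP_1$:
\begin{equation}\label{eq:loop}
\Lambda\coloneqq\sum_{t=1}^{T-1}\eta_t+\Mmf(\PP_T,\PP_1)\le2\sum_{t=1}^{T-1}\eta_t .
\end{equation}
The inequality is the triangle inequality for the metric $\Mmf$~\cite[Chapter 6]{Villani09}.

\begin{theorem}[Regret Bound]\label{thm:PL}
Under Assumptions~\ref{as:mom}--\ref{as:PL}, let $\gamma\in(0,2/\beta)$ and $\zeta=\gamma-\gamma^2\beta/2>0$. Then
\begin{equation}\label{eq:main}
\Reg(T)\le\frac{1}{2\mu\zeta}\left(\FCal_1(\bm{x}_1)-\FCal_1^*+K\Lambda+\frac{\gamma^2\beta}{2}\sum_{t=1}^{T-1}\sigma_t^2\right).
\end{equation}
In particular, for every $\gamma\in(0,1/\beta]$, the bound~\eqref{eq:PFS} holds even with its $J$ term deleted.
\end{theorem}

\begin{proof}
Close the loop by setting
\begin{equation}\label{eq:close}
\PP_{T+1}=\PP_1,\qquad\eta_T=\Mmf(\PP_T,\PP_1),\qquad\bm{g}_T=\nabla\FCal_T(\bm{x}_T),\qquad\sigma_T=0,
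\end{equation}
and define $\bm{x}_{T+1}$ by~\eqref{eq:sgd}. For $t=1,\ldots,T$, apply~\eqref{eq:drift}, then~\eqref{eq:descent} with Assumption~\ref{as:mom}, then the PL inequality at $\bm{x}_t$:
\begin{align*}
\E_t[\FCal_{t+1}(\bm{x}_{t+1})]-K\eta_t
&\le\E_t[\FCal_t(\bm{x}_t-\gamma\bm{g}_t)]\\
&\le\FCal_t(\bm{x}_t)-\gamma\|\nabla\FCal_t(\bm{x}_t)\|^2+\frac{\gamma^2\beta}{2}\left(\|\nabla\FCal_t(\bm{x}_t)\|^2+\sigma_t^2\right)\\
&\le\FCal_t(\bm{x}_t)-2\mu\zeta\,(\FCal_t(\bm{x}_t)-\FCal_t^*)+\frac{\gamma^2\beta}{2}\sigma_t^2 .
\end{align*}
Take expectations, which are finite by induction, and sum over $t$. Since $\FCal_{T+1}=\FCal_1$,
\[
\FCal_1^*\le\E[\FCal_1(\bm{x}_{T+1})]\le\FCal_1(\bm{x}_1)-2\mu\zeta\,\Reg(T)+K\Lambda+\frac{\gamma^2\beta}{2}\sum_{t=1}^{T-1}\sigma_t^2,
\]
which is~\eqref{eq:main}. The last claim follows from~\eqref{eq:loop}, because $\gamma\le1/\beta$ gives $\zeta\ge\gamma/2$.
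\end{proof}

This proves~\cite[Theorem 1]{PFS23} in full. The step~\eqref{eq:close} belongs to the analysis only. The algorithm never takes it, and $\bm{x}_{T+1}$ need not lie in $\XCal$.

\begin{remark}
The coefficients of the initial gap and of the variance in~\eqref{eq:main} cannot be reduced by any constant factor. Take $\FCal_t(x)=\beta x^2/2$ and $\mu=\beta$, with additive gradient noise of variance $\sigma^2$. Every inequality in the proof is then an equality, except for $\FCal_1^*\le\E[\FCal_1(x_{T+1})]$. The slack in that inequality stays bounded as $T\to\infty$, and it tends to zero if $\sigma=0$.
\end{remark}

\begin{remark}
A function $J$ always exists, by Landau's interpolation argument. The difference $h=\FCal_{t+1}-\FCal_t$ is $2\beta$-smooth and satisfies $|h|\le K\eta_t$. The two steps $\pm\nabla h/(2\beta)$ change $h$ by at least $\|\nabla h\|^2/(4\beta)$ in opposite directions, so $\|\nabla h\|^2\le4\beta K\eta_t$. With this choice of $J(\eta_t)^2$, the term that Theorem~\ref{thm:PL} deletes from~\eqref{eq:PFS} is $\beta/\mu$ times the drift term that remains.
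\end{remark}

\begin{remark}
The Conditional Value-at-Risk application in~\cite[Section 4]{PFS23} uses losses of the form $h+\alpha^{-1}\max\{\ell(\bm{\theta},\bm{w})-h,0\}$ in the variable $(\bm{\theta},h)$. There, $J$ is obtained from differentiable densities and a bound on total variation by the Wasserstein distance. That step is now unnecessary. If every $\ell(\bm{\theta},\cdot)$ is $K_0$-Lipschitz, then Assumption~\ref{as:lip} holds with $K=K_0/\alpha$, and Theorem~\ref{thm:PL} applies whenever its other four assumptions hold.
\end{remark}

\section{Online Stochastic Optimization under Proximal PL Condition}\label{sec:prox}
\subsection{Problem Formulation}
Let $\RCal\colon\R^{n_x}\to\R$ be convex, put $\GCal_t\coloneqq\FCal_t+\RCal$, and suppose that each $\GCal_t^*\coloneqq\inf\GCal_t$ is finite. In this section, the regret is defined with $\GCal_t$ in place of $\FCal_t$, and the update is
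\begin{equation}\label{eq:prox}
\bm{x}_{t+1}=\arg\min_{\bm{y}}\left\{\langle\bm{g}_t,\bm{y}-\bm{x}_t\rangle+\frac{1}{2\gamma}\|\bm{y}-\bm{x}_t\|^2+\RCal(\bm{y})\right\},\qquad\gamma\in(0,1/\beta).
\end{equation}
We keep Assumptions~\ref{as:mom}--\ref{as:lip} and replace Assumption~\ref{as:PL} by its proximal version.

\begin{assumption}[Proximal PL Condition]\label{as:proxPL}
There are $\mu>0$ and a set $\XCal$, almost surely containing $\bm{x}_1,\ldots,\bm{x}_T$, such that $\DCal_t(\bm{x})\ge2\mu(\GCal_t(\bm{x})-\GCal_t^*)$ for all $\bm{x}\in\XCal$ and $t\le T$, where
\[
\DCal_t(\bm{x})\coloneqq-2\beta\min_{\bm{z}}\left\{\langle\nabla\FCal_t(\bm{x}),\bm{z}-\bm{x}\rangle+\frac{\beta}{2}\|\bm{z}-\bm{x}\|^2+\RCal(\bm{z})-\RCal(\bm{x})\right\}.
\]
\end{assumption}

\subsection{Performance Analysis}
Close the loop as in~\eqref{eq:close}, now defining $\bm{x}_{T+1}$ by~\eqref{eq:prox}. By~\eqref{eq:drift},
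\begin{equation}\label{eq:Gdrift}
\GCal_{t+1}\le\GCal_t+K\eta_t\quad\text{for }t=1,\ldots,T,\qquad\GCal_{T+1}=\GCal_1 .
\end{equation}
Write $V\coloneqq\GCal_1(\bm{x}_1)-\GCal_1^*+K\Lambda$ and $\bm{e}_t\coloneqq\bm{g}_t-\nabla\FCal_t(\bm{x}_t)$, and let
\[
M_t(\bm{y})\coloneqq\FCal_t(\bm{x}_t)+\langle\nabla\FCal_t(\bm{x}_t),\bm{y}-\bm{x}_t\rangle+\frac{1}{2\gamma}\|\bm{y}-\bm{x}_t\|^2+\RCal(\bm{y}).
\]
The next lemma is the usual three-point inequality for a proximal step.

\begin{lemma}[One Proximal Step]\label{lem:three}
Under Assumption~\ref{as:smooth}, for every $\bm{y}$ and $t\le T$,
\[
\GCal_t(\bm{x}_{t+1})\le M_t(\bm{y})+\langle\bm{e}_t,\bm{y}-\bm{x}_{t+1}\rangle-\frac{1}{2\gamma}\|\bm{y}-\bm{x}_{t+1}\|^2-\frac{1-\gamma\beta}{2\gamma}\|\bm{x}_{t+1}-\bm{x}_t\|^2 .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:descent}, $\GCal_t(\bm{x}_{t+1})\le M_t(\bm{x}_{t+1})-\frac{1-\gamma\beta}{2\gamma}\|\bm{x}_{t+1}-\bm{x}_t\|^2$. Since $\bm{x}_{t+1}$ minimizes the $(1/\gamma)$-strongly convex function $M_t+\langle\bm{e}_t,\cdot\rangle$, the value $M_t(\bm{x}_{t+1})$ is at most the sum of the first three terms on the right.
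\end{proof}

\begin{theorem}[Proximal Regret Bound]\label{thm:prox}
Under Assumptions~\ref{as:mom}--\ref{as:lip} and~\ref{as:proxPL},
\[
\Reg(T)\le\frac{V}{\mu\gamma}+\frac{1}{2\mu}\sum_{t=1}^{T-1}\sigma_t^2 .
\]
\end{theorem}
\begin{proof}
Let $\bm{z}$ attain the minimum defining $\DCal_t(\bm{x}_t)$, and put $\bm{y}=\bm{x}_t+\gamma\beta(\bm{z}-\bm{x}_t)$. Convexity of $\RCal$ gives $M_t(\bm{y})\le\GCal_t(\bm{x}_t)-\frac{\gamma}{2}\DCal_t(\bm{x}_t)$. Lemma~\ref{lem:three} and Young's inequality give $\GCal_t(\bm{x}_{t+1})\le M_t(\bm{y})+\frac{\gamma}{2}\|\bm{e}_t\|^2$. Hence, by~\eqref{eq:Gdrift} and Assumption~\ref{as:proxPL},
\[
\E_t[\GCal_{t+1}(\bm{x}_{t+1})]-K\eta_t\le\GCal_t(\bm{x}_t)-\mu\gamma\,(\GCal_t(\bm{x}_t)-\GCal_t^*)+\frac{\gamma}{2}\sigma_t^2 .
\]
Take expectations, again finite by induction, sum over $t=1,\ldots,T$, and use $\GCal_{T+1}\ge\GCal_1^*$.
\end{proof}

\begin{remark}
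Theorem~2 of~\cite{PFS23} is stated with half of these coefficients (after $\Lambda$ is replaced by $2\sum_{t<T}\eta_t$), plus a $J$ term. That statement is false as printed. Take $\LCal(x,w)=x^2/2$, $\RCal=0$, $\beta=\mu=1$, $x_1\ne0$, a fixed distribution and exact gradients, so that $\eta_t$, $J(\eta_t)$ and $\sigma_t$ may be arbitrarily small. As $T\to\infty$, the regret tends to $\GCal_1(x_1)/(2\gamma-\gamma^2)$, which exceeds the stated bound $\GCal_1(x_1)/(2\gamma)$. The factor is lost in the term labelled (I) in their proof, whose prefactor should be $-\gamma/2$ instead of $-\gamma$.
\end{remark}

The noise term in Theorem~\ref{thm:prox} does not decrease with $\gamma$. Improving it, possibly for special regularizers, was proposed as future work in~\cite[Remark 7]{PFS23}. When the proximal PL condition is global, this can be done for every convex $\RCal$.

\begin{theorem}[Noise Term Controlled by the Step Size]\label{thm:moreau}
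Under Assumptions~\ref{as:mom}--\ref{as:lip} and~\ref{as:proxPL} with $\XCal=\R^{n_x}$,
\[
\Reg(T)\le\left(1+\frac{2\beta}{\mu}\right)\left[\left(2+\frac{1}{\beta\gamma}\right)V+\frac{\gamma}{1-\gamma\beta}\sum_{t=1}^{T-1}\sigma_t^2\right].
\]
\end{theorem}
\begin{proof}
Let $\phi_t(\bm{x})\coloneqq\min_{\bm{y}}\{\GCal_t(\bm{y})+\beta\|\bm{y}-\bm{x}\|^2\}$; the function being minimized is strongly convex. We have $\GCal_t^*\le\phi_t\le\GCal_t$, so the sums below have finite expectations by the preceding proof. Fix $t\le T$, let $\bm{y}$ be the minimizer for $\bm{x}=\bm{x}_t$, and put
\[
d=\|\bm{y}-\bm{x}_t\|^2,\qquad a_t=\GCal_t(\bm{x}_{t+1})-\GCal_t^*,\qquad b_t=\phi_t(\bm{x}_t)-\phi_t(\bm{x}_{t+1}),\qquad c=\frac{1}{2(1+2\beta/\mu)}.
\]

By optimality, $\bm{v}=2\beta(\bm{x}_t-\bm{y})$ lies in $\nabla\FCal_t(\bm{y})+\partial\RCal(\bm{y})$. The expression minimized in $\DCal_t(\bm{y})$ is therefore at least $\langle\bm{v},\bm{z}-\bm{y}\rangle+\frac{\beta}{2}\|\bm{z}-\bm{y}\|^2\ge-\|\bm{v}\|^2/(2\beta)$, so $\DCal_t(\bm{y})\le4\beta^2d$. The proximal PL inequality at $\bm{y}$ now yields
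\begin{equation}\label{eq:envPL}
\phi_t(\bm{x}_t)-\GCal_t^*=\GCal_t(\bm{y})-\GCal_t^*+\beta d\le\frac{2\beta^2d}{\mu}+\beta d=\frac{\beta d}{2c}.
\end{equation}
By~\eqref{eq:descent} and the definition of $\phi_t$, we also have
\[
M_t(\bm{y})\le\phi_t(\bm{x}_t)-\frac{\beta d}{2}+\frac{d}{2\gamma},\qquad d-\|\bm{y}-\bm{x}_{t+1}\|^2\le\frac{b_t}{\beta}.
\]
Insert these into Lemma~\ref{lem:three} and split the noise term there as $\langle\bm{e}_t,\bm{y}-\bm{x}_t\rangle+\langle\bm{e}_t,\bm{x}_t-\bm{x}_{t+1}\rangle$. The first part has conditional mean zero. The second, together with the last term of the lemma, is at most $\gamma\|\bm{e}_t\|^2/(2(1-\gamma\beta))$. Using~\eqref{eq:envPL}, we obtain
\[
\E_t[a_t]\le(1-c)(\phi_t(\bm{x}_t)-\GCal_t^*)+\frac{\E_t[b_t]}{2\beta\gamma}+\frac{\gamma\sigma_t^2}{2(1-\gamma\beta)}.
\]
Since $\phi_t\le\GCal_t$ implies $\phi_t(\bm{x}_t)-\GCal_t^*\le a_t+b_t$, it follows that
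\begin{equation}\label{eq:envstep}
c\,\E[a_t]\le\left(1-c+\frac{1}{2\beta\gamma}\right)\E[b_t]+\frac{\gamma\sigma_t^2}{2(1-\gamma\beta)}.
\end{equation}

It remains to sum around the loop. From~\eqref{eq:Gdrift} we get $\phi_{t+1}\le\phi_t+K\eta_t$ and $\phi_{T+1}=\phi_1$, so
\[
\sum_{t=1}^Tb_t\le\phi_1(\bm{x}_1)-\phi_1(\bm{x}_{T+1})+K\Lambda\le V.
\]
Likewise, \eqref{eq:Gdrift} and the identity $\sum_{t=1}^T\GCal_t^*=\sum_{t=1}^T\GCal_{t+1}^*$ give
\[
\sum_{t=1}^T\E[a_t]\ge\sum_{t=1}^T\E[\GCal_{t+1}(\bm{x}_{t+1})-\GCal_{t+1}^*]-K\Lambda\ge\Reg(T)-V.
\]
Summing~\eqref{eq:envstep} and dividing by $c$ completes the proof.
\end{proof}

For example, if $\sigma_t\le\sigma$ and $\gamma=1/(2\beta\sqrt{T})$, then $\Reg(T)\le(1+2\beta/\mu)(4V+\sigma^2/\beta)\sqrt{T}$. The regret is thus sublinear whenever $\sum_{t<T}\eta_t=o(\sqrt{T})$, even though the variance does not decay.

\section{Conclusion}
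The regret bound of Pun, Farokhi and Shames follows from one descent inequality summed around a closed loop of distributions. The drift costs $K/(2\mu\zeta)$ per unit length of the loop, and nothing needs to be known about how gradients, minimizers or optimal values move. The same summation handles the proximal method, with either the objective or its Moreau envelope as the potential. We have not determined whether the coefficient of the drift is optimal.

\end{document}
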